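\documentclass[11pt,letterpaper,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lemm}[thrm]{Lemma}
\newtheorem{prop}[thrm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dt}{\widetilde{D}}

\begin{document}

\title{\bf Local Fixed Points in a Model of Strategic Growth:\\ An Order Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a short proof of the local fixed point theorem on which Alcal\'a, Tohm\'e and Dab\'us (2016) base their analysis of Markovian strategies in a two-agent growth model. As in their paper, smooth consumption rules and a nondegenerate stationary point with a characteristic root in $(-1,1)$ are taken as given. In the principal case, the graph of the fixed point is the boundary of an upper set in the plane, so no fixed point theorem for function spaces is needed. The original statement also has the operator map a class of decreasing functions into itself. That clause fails for some admitted values of the reduced-form parameters. We obtain the fixed point without it, and recover the whole statement whenever it holds.
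\end{abstract}

\section{Introduction}

We consider the functional equation $h(k)=H(k,h(h(k)))$ that \citet{atd}, henceforth ATD, obtain for aggregate capital in a two-agent accumulation game with recursive preferences. Their main result on Markovian strategies, Theorem~5.4, provides a monotone Lipschitz solution near a nondegenerate stationary point with a stable characteristic root. Their proof applies Schauder's theorem to the operator $T$ defined by the right-hand side. It calls for three auxiliary lemmas, an invariant class of functions, compactness of that class and continuity of $T$. It is carried out for one configuration of the roots.

Our argument takes place in the plane. We order pairs of consecutive capital stocks by a cone that the dynamics preserve, and collect the pairs whose orbits eventually lie above the stationary point. The boundary of this set is invariant because the set and its complement are. It is a Lipschitz graph because no two of its points are ordered. This settles the configuration that ATD treat, and the others take a few more lines each. The tools are one inequality, the connectedness of a line, and the scalar implicit function theorem, which is already needed to define $H$.

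One part of the original statement needs correction: $T$ need not map ATD's class of decreasing functions into itself. Theorem~\ref{thm:main} gives the fixed point regardless. Proposition~\ref{prp:self} then gives the statement as printed in every instance in which it is true.

After a review of earlier methods, Section~\ref{sec:env} fixes the hypotheses and Section~\ref{sec:markov} contains the entire proof of the main theorem. Section~\ref{sec:pre} is an independent supplement on ATD's other theorem, concerning precommitment, for which we need only the first of their three additional assumptions. Section~\ref{sec:end} offers closing comments.

\subsection{Related Literature}

ATD adapt their argument from \citet[Ch.~18]{slp}. A contraction method for Euler equations is given by \citet{mm}. In geometric terms, the problem is to find an invariant curve of a planar map, and the existence of such curves is classical; see \citet{hadamard} and \citet[p.~234]{hartman}. The usual proofs take a further step that we avoid. Hadamard's graph transform follows a cone estimate with a convergence argument for a sequence of graphs. The topological method associated with Conley and with \citet{mcgehee} follows it with an expansion argument, which shows that only one point on each transversal has an orbit that remains nearby. \citet{irwin} and \citet{wells} use differential calculus on sequence spaces, and \citet{ms} take a limit of relations. We need only the cone estimate.

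The idea that makes this possible comes from monotone dynamical systems. Invariant Lipschitz hypersurfaces arise as boundaries of invariant upper or lower sets in the work of \citet{hirsch} and \citet{takac}, and Lemma~\ref{lem:boundary} is a planar version of their observation. Close to our setting, \citet{km} obtain monotone invariant curves for competitive planar maps whose eigenvalues satisfy $0<|\lambda|<\min\{1,\mu\}$. Our contribution is to use the boundary construction, with a cone fitted to the chosen root, as a complete proof of the existence result of ATD, including the cases where the order is reversed. None of these earlier results is assumed.

\section{The Environment}
\label{sec:env}

Agents $i$ and $j$ share a production function $f$. ATD write their Markovian consumption rules as functions $G^i(x,y)$ and $G^j(x,y)$ of current capital $x$ and next period's capital $y$. The fixed point theorem takes these rules and a stationary point $k^*$ as given, and involves them only through
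\[
F(x,y):=f(x)-G^i(x,y)-G^j(x,y).
\]
With subscripts denoting partial derivatives, we maintain the following hypotheses of ATD.
\begin{enumerate}[label=(A\arabic*)]
\item $F$ is continuously differentiable near $(k^*,k^*)$, and $F(k^*,k^*)=k^*$.
\item The numbers $a:=F_1(k^*,k^*)$ and $b:=-F_2(k^*,k^*)$ satisfy $a>0$ and $b\notin\{0,-1,-2\}$.\footnote{ATD require distinct characteristic roots and print this condition as $b\neq2$. Their discriminant is $a^2(b+2)^2$, so $b\neq-2$ is meant.}
\end{enumerate}
From now on, capital and the values of $F$ are measured as deviations from $k^*$, so that $k^*=0$. A star indicates evaluation at the origin.

The reduced form of the dynamics in ATD is
\begin{equation}
\label{eq:Psi}
\Psi(x,y,z):=F(F(x,y),z)-z=0.
\end{equation}
Its characteristic polynomial is $\Psi_1^*+\Psi_2^*t+\Psi_3^*t^2=a^2-abt-(1+b)t^2$, with roots
\[
\lambda_1=-a,\qquad \lambda_2=\frac{a}{1+b}.
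\]
By (A2), the roots are nonzero and have different moduli. Since $\Psi_2^*\neq0$, equation \eqref{eq:Psi} is equivalent near the origin to $y=H(x,z)$, where $H$ is $C^1$ and $H(0,0)=0$. The operator under study is
\[
Th(x):=H(x,h^2(x)),\qquad h^2:=h\circ h.
\]

Let $I_\varepsilon:=[-\varepsilon,\varepsilon]$. For $0<L<1$, let $D_L(I_\varepsilon)$ be the set of $L$-Lipschitz functions on $I_\varepsilon$ that vanish at $0$, and let $\Dt_L(I_\varepsilon)$ consist of its nonincreasing members. Theorem~5.4 of ATD asserts that $T:\Dt_L(I_\varepsilon)\to\Dt_L(I_\varepsilon)$ has a fixed point for some $\varepsilon>0$ and $L<1$. They argue the case $-1<\lambda_1<0$, $\lambda_2>|\lambda_1|$, and leave the other cases with a stable root to analogy.

\section{Markovian Strategies}
\label{sec:markov}

By the \emph{slopes} of a function we mean its difference quotients. Given a root $\lambda$ and a small $\gamma>0$, we look for a function $h$ on an interval around $0$ such that
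\begin{equation}
\label{eq:goal}
\begin{gathered}
h(0)=0,\qquad \text{all slopes of $h$ lie in }[\lambda-\gamma,\lambda+\gamma],\\
\Psi(x,h(x),h^2(x))=0\quad\text{for all $x$ near }0.
\end{gathered}
\end{equation}
The other root is denoted by $\mu$.

\subsection{An Order on the Plane}
\label{sec:order}

Suppose that $|\lambda|<|\mu|$. Take $0<\gamma<\min\{|\lambda|,|\mu|-|\lambda|\}$, and choose $\kappa>0$ with
\[
\kappa(1+|\lambda|+\gamma)<\gamma(|\mu|-|\lambda|-\gamma).
\]
Since $\Psi_3^*\neq0$, equation \eqref{eq:Psi} can be solved near the origin as
\begin{equation}
\label{eq:rec}
z-\lambda y=\mu(y-\lambda x)+r(x,y),
\end{equation}
where $r$ is $C^1$ and vanishes at the origin together with its derivative. Restrict $r$ to a square $[-\rho,\rho]^2$ on which $|r_1|,|r_2|\leq\kappa$, and extend it to $\R^2$ by truncating each argument to $[-\rho,\rho]$. Its increments then satisfy $|\Delta r|\leq\kappa(|\Delta x|+|\Delta y|)$ everywhere. Equation \eqref{eq:rec} now defines a continuous map $\Theta(x,y):=(y,z)$ of the plane, with $\Theta(0)=0$.

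Write $p\succ q$ when $p-q$ belongs to the open convex cone
\[
C:=\{(x,y): y-\lambda x>\gamma|x|\}.
\]
This relation is transitive. A set $U$ is an \emph{upper set} if $p\succ q$ and $q\in U$ imply $p\in U$.

\begin{lemm}
\label{lem:order}
The map $\Theta$ preserves $\succ$ if $\mu>0$, and reverses it if $\mu<0$.
\end{lemm}

\begin{proof}
Let $p-q=(\Delta x,\Delta y)$ and $\Theta(p)-\Theta(q)=(\Delta y,\Delta z)$, and suppose that $w:=\Delta y-\lambda\Delta x>\gamma|\Delta x|$. Then $\gamma|\Delta y|\leq(|\lambda|+\gamma)w$, so the choice of $\kappa$ gives $|\Delta r|<(|\mu|-|\lambda|-\gamma)w$. Hence $\Delta z-\lambda\Delta y=\mu w+\Delta r$ has the sign of $\mu$, and its modulus exceeds $(|\lambda|+\gamma)w\geq\gamma|\Delta y|$.
\end{proof}

\begin{lemm}
\label{lem:boundary}
If $U$ is an upper set other than $\emptyset$ and $\R^2$, its boundary $\partial U$ is the graph of a function $\R\to\R$ with slopes in $[\lambda-\gamma,\lambda+\gamma]$.
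\end{lemm}

\begin{proof}
On any vertical line, sufficiently high points dominate a given point of $U$, and sufficiently low points are dominated by a given point outside $U$. The line therefore meets both $U$ and its complement, and so it meets $\partial U$.

Suppose that two points of $\partial U$ satisfy $p\succ q$. As $C$ is open, we can move them slightly so that $p\notin U$, $q\in U$ and still $p\succ q$, which is impossible. Thus any two points of $\partial U$ satisfy $|\Delta y-\lambda\Delta x|\leq\gamma|\Delta x|$.
\end{proof}

\subsection{The Fixed Point}

\noindent\emph{The principal case: $\mu>|\lambda|$.} Define
\begin{equation}
\label{eq:U}
U:=\{p\in\R^2:\Theta^n(p)\succ0\ \text{for some } n\geq0\}.
\end{equation}
By Lemma~\ref{lem:order}, $U$ is an upper set, and $p\in U$ if and only if $\Theta(p)\in U$. Being continuous, $\Theta$ therefore maps $\partial U$ into itself. Also $C\subset U$ and $0\notin U$, so $0\in\partial U$. By Lemma~\ref{lem:boundary}, $\partial U$ is the graph of a function $h$ with $h(0)=0$ and the required slopes. Invariance of this graph means that
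\[
\Theta(x,h(x))=(h(x),h^2(x)).
\]
For $x$ near $0$ the truncation has no effect, and this identity gives \eqref{eq:goal}.

\medskip
The case argued by ATD is now done. Three short variations cover every other choice of root.

\medskip
\noindent\emph{Two negative roots: $\mu<\lambda<0$.} Now $\Theta^2$ preserves the order. Define $U$ by \eqref{eq:U} with $\Theta^2$ in place of $\Theta$, and let $V:=\{p:\Theta(p)\notin U\}$. Since $\Theta$ reverses the order, $V$ is an upper set too, and
\[
p\in V\iff\Theta(p)\notin U,\qquad p\in U\iff\Theta(p)\notin V.
\]
Hence $V\neq\emptyset,\R^2$, and $\Theta$ maps each of $\partial U$ and $\partial V$ into the other. By Lemma~\ref{lem:boundary} both are graphs, and both contain the origin. Let $h$ follow $\partial U$ for $x\geq0$ and $\partial V$ for $x\leq0$. A slope of $h$ across $0$ is a weighted average of slopes on the two sides, so all its slopes lie in $[\lambda-\gamma,\lambda+\gamma]$. They are negative, so $h$ exchanges the two half-lines. Thus $\Theta$ maps the graph of $h$ into itself, and \eqref{eq:goal} follows as before.

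\medskip
\noindent\emph{A dominant negative root: $\lambda<-|\mu|$.} So far we have used only the position of the roots and the facts that $\Psi$ is $C^1$, $\Psi(0)=0$ and $\Psi_3^*\neq0$. Since $\Psi_1^*\neq0$, the preceding cases apply to $(x,y,z)\mapsto\Psi(z,y,x)$, whose roots satisfy $1/\lambda<0$ and $|1/\lambda|<|1/\mu|$. They give a decreasing bijection $\ell$ of $\R$, with $\ell(0)=0$ and slopes as close to $1/\lambda$ as we wish, such that $\Psi(\ell^2(t),\ell(t),t)=0$ near $0$. Setting $h:=\ell^{-1}$ and $t=h^2(x)$ yields \eqref{eq:goal}.

\medskip
\noindent\emph{A positive root.} Necessarily $\lambda=\lambda_2$. As $1+b\neq0$, the implicit function theorem gives a $C^1$ function $g$ with
\begin{equation}
\label{eq:g}
g(x)=F(x,g(x)),\qquad g(0)=0,\qquad g'(0)=\lambda_2.
\end{equation}
Then $\Psi(x,g(x),g^2(x))=F(g(x),g^2(x))-g^2(x)=0$, so $g$ satisfies \eqref{eq:goal} on a small interval.

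\medskip
Finally, let $|\lambda|<L<1$ and take $\gamma<\min\{|\lambda|,L-|\lambda|\}$. A function satisfying \eqref{eq:goal} is then strictly monotone and $L$-Lipschitz, so it maps each small $I_\varepsilon$ into itself. For small $\varepsilon$, the equation in \eqref{eq:goal} is equivalent to $h=Th$ on $I_\varepsilon$. This establishes the following.

\begin{thrm}
\label{thm:main}
Assume \emph{(A1)--(A2)}, and let $\lambda\in\{\lambda_1,\lambda_2\}$ satisfy $|\lambda|<L<1$. For every sufficiently small $\varepsilon>0$, the operator $T$ has a fixed point $h\in D_L(I_\varepsilon)$. If $\lambda<0$, then $h$ is strictly decreasing, and so lies in $\Dt_L(I_\varepsilon)$. If $\lambda>0$, then $h$ is strictly increasing.
\end{thrm}

\subsection{Discussion}

The theorem covers all six cases that ATD retain from their Table~1. In Cases 1, 4, 5, 7 and 8 we have $a<1$, so there is a decreasing fixed point. In Case 2 the only stable root is positive, and the fixed point is increasing.

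The notation $T:\Dt_L(I_\varepsilon)\to\Dt_L(I_\varepsilon)$ also asserts that the class is invariant, which does not follow from (A1)--(A2) and the existence of a stable root. Implicit differentiation gives
\begin{equation}
\label{eq:H}
H_1^*=\frac{\lambda_1\lambda_2}{\lambda_1+\lambda_2}=\frac ab,\qquad H_2^*=\frac1{\lambda_1+\lambda_2}.
\end{equation}
Take $a=3/4$ and $b=-1/2$, which belong to Case 5. The zero function lies in every $\Dt_L(I_\varepsilon)$, but its image has derivative $-3/2$ at the origin and lies in none of them.\footnote{The example concerns the reduced form, which is all that ATD's proof uses. We do not construct preferences that generate it.} The step that fails in ATD is the lower bound on the slopes of $Th$, which would need the slopes of $h^2$ to be bounded away from zero. The next result, proved in Appendix~\ref{app:M}, shows that nothing else in their statement is lost.

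\begin{prop}
\label{prp:self}
Assume \emph{(A1)--(A2)}. For $0<L<1$, put $Q(L):=H_1^*+H_2^*L^2$.
\begin{enumerate}[label=\emph{(\roman*)}]
\item If $H_1^*$ and $Q(L)$ both lie in $(-L,0)$, then $\Dt_L(I_\varepsilon)$ is invariant under $T$ for all small $\varepsilon$. If either lies outside $[-L,0]$, it is invariant for no $\varepsilon$.
\item If some $\Dt_L(I_\varepsilon)$ is invariant, then there are $L'<1$ and $\varepsilon'>0$ such that $T$ maps $\Dt_{L'}(I_{\varepsilon'})$ into itself and has a fixed point there.
\end{enumerate}
\end{prop}

The economic reading of the theorem requires some care. Equation \eqref{eq:Psi} follows from the resource constraints $y=F(x,y)$ and $z=F(y,z)$, but does not imply them. Near the origin, the only continuous function with $h(0)=0$ and $h(x)=F(x,h(x))$ is the function $g$ of \eqref{eq:g}. When $\lambda_2>0$, a decreasing fixed point of $T$ therefore violates the resource constraint. Theorem~\ref{thm:main}, like the theorem of ATD, is a statement about $T$, and we do not infer from it that the game has oscillating equilibria.

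\section{Precommitment Strategies}
\label{sec:pre}

Under precommitment, ATD describe equilibrium paths as orbits $x_{t+1}=\Phi(x_t)$, where $x_t=(c^i_t,c^j_t,k_t)$ and $\Phi$ is $C^1$ near a stationary point $\bar x$. Their linearized Euler equations say that $A:=D\Phi(\bar x)$ sends $(c^i,c^j,k)$ to the vector $(c^i_+,c^j_+,k_+)$ determined by
\begin{equation}
\label{eq:lin}
\begin{aligned}
\omega_ic^i_++\delta_ic^j_+&=\omega_ic^i+\eta_ik_+,\\
\delta_jc^i_++\omega_jc^j_+&=\omega_jc^j+\eta_jk_+,\\
k_+&=f'k-c^i-c^j.
\end{aligned}
\end{equation}
The coefficients are constants, and their standing assumptions give $\omega_i>\delta_i>0$, $\omega_j>\delta_j>0$ and $f'>1$. Theorem~4.7 of ATD adds three conditions, (P1)--(P3). The first, \emph{local regularity}, is $\eta_i,\eta_j<0$. Appendix~\ref{app:P} shows that it suffices.

\begin{thrm}
\label{thm:pre}
In this setting, suppose that $\eta_i,\eta_j<0$. Then $\bar x$ has a neighborhood $\mathcal N$ carrying a $C^1$ map $\phi:\mathcal N\to\R^2$, with $\phi(\bar x)=0$ and $D\phi(\bar x)$ of rank two, such that every orbit of $\Phi$ starting in $\phi^{-1}(0)$ converges to $\bar x$.\footnote{The codomain is printed as $\R^2_+$ in ATD's statement and as $\R^2$ in their proof.}
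\end{thrm}

\section{Concluding Remarks}
\label{sec:end}

At a stationary point that satisfies (A1)--(A2) and has a stable root, the operator of ATD has a monotone local fixed point, and finding it requires no topology on a space of functions. The proof is short because it never shows that the boundary in Section~\ref{sec:markov} is smooth, or that it is the only invariant curve. The theorem asserts neither. The existence of the consumption rules $G^i$ and $G^j$, which the theorem takes as given, is a separate question.

\appendix

\section{Markovian Strategies: Proof of Proposition~\ref{prp:self}}
\label{app:M}

(i) If $h\in\Dt_L(I_\varepsilon)$, then $Th(0)=0$ and the slopes of $h^2$ lie in $[0,L^2]$. By the mean value theorem, each slope of $Th$ equals $H_1(\xi)+H_2(\xi)s$ for some $\xi\in I_\varepsilon^2$ and $s\in[0,L^2]$. As $\varepsilon\to0$, these numbers approach the segment between $H_1^*$ and $Q(L)$ uniformly, which proves the first claim. For the second, the images of $h(x)=0$ and $h(x)=-Lx$ have derivatives $H_1^*$ and $Q(L)$ at the origin.

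(ii) By (i) and \eqref{eq:H}, we have $-L\leq a/b\leq0$, so $b<0$.

If $-1<b<0$, then $a<a/|b|\leq L$, and Theorem~\ref{thm:main} gives a fixed point in $\Dt_L(I_{\varepsilon'})$ for small $\varepsilon'\leq\varepsilon$. This class is also invariant, because each of its members maps $I_{\varepsilon'}$ into itself and extends by constants to a member of $\Dt_L(I_\varepsilon)$.

If $b<-1$, both roots are negative, and
\[
0\leq Q(L)+L=\frac{(L-|\lambda_1|)(L-|\lambda_2|)}{\lambda_1+\lambda_2}.
\]
Hence the smaller modulus is at most $L$. Choose $L'<1$ strictly between the two moduli. The same identity and $H_2^*<0$ give $-L'<Q(L')<H_1^*<0$. Now apply (i), and Theorem~\ref{thm:main} with the root of smaller modulus. \qed

\section{Precommitment Strategies: Proof of Theorem~\ref{thm:pre}}
\label{app:P}

We first locate the eigenvalues, using sign and trace computations that also appear in ATD. Put $\Delta_0:=\omega_i\omega_j-\delta_i\delta_j>0$. By \eqref{eq:lin}, the monic characteristic polynomial $p$ of $A$ satisfies
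\begin{align*}
\Delta_0\,p(t)={}&(t-f')\left[(t-1)^2\omega_i\omega_j-t^2\delta_i\delta_j\right]\\
&+t(t-1)(\eta_i\omega_j+\eta_j\omega_i)-t^2(\eta_i\delta_j+\eta_j\delta_i).
\end{align*}
Thus $p(0)<-1$, $p(1)>0$, and
\[
\operatorname{tr}A=f'+\frac{2\omega_i\omega_j-\eta_i(\omega_j-\delta_j)-\eta_j(\omega_i-\delta_i)}{\Delta_0}>3.
\]
So there is a root $\tau\in(0,1)$, and the other two satisfy $t_2t_3>1$, $t_2+t_3>2$ and $(1-t_2)(1-t_3)>0$. If they are complex conjugates, the first inequality puts them outside the unit circle. If they are real, the last two make both greater than $1$.

An eigenvector for $\tau$ has $k\neq0$. Otherwise \eqref{eq:lin} would give $c^j=-c^i$ and $\tau(\omega_i-\delta_i)c^i=\omega_ic^i$, so the vector would vanish.

We finish by the method of \citet{irwin} and \citet{wells}. Translate $\bar x$ to $0$, and let $E$ be the Banach space of sequences in $\R^3$ that tend to $0$, with the supremum norm. The map
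\[
N(\boldsymbol x):=\left(k_0,\{x_{t+1}-\Phi(x_t)\}_{t\geq0}\right)\in\R\times E
\]
is $C^1$ near $0\in E$, because $D\Phi$ is uniformly continuous near the origin. Its derivative at $0$ is given by the same formula with $A$ in place of $\Phi$.

Split $\R^3$ into the stable line and the unstable plane of $A$, indicated by superscripts $s$ and $u$. For $\boldsymbol e\in E$, the solutions in $E$ of $x_{t+1}-Ax_t=e_t$ are exactly
\[
x_t^s=\tau^tx_0^s+\sum_{n<t}\tau^{t-1-n}e_n^s,\qquad x_t^u=-\sum_{n\geq t}A^{t-1-n}e_n^u,
\]
with $x_0^s$ free. Since the stable eigenvector has $k\neq0$, each value of $k_0$ corresponds to exactly one $x_0^s$. Hence $DN(0)$ is a bounded linear bijection.

By the inverse function theorem, $k\mapsto N^{-1}(k,0)$ is, for small $k$, a $C^1$ family of orbits converging to $0$. Write their initial points as $(\pi_i(k),\pi_j(k),k)$. Then $\phi(c^i,c^j,k):=(c^i-\pi_i(k),\,c^j-\pi_j(k))$ has the stated properties. \qed

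\end{document}
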